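# Weigh First: A Dimension-Free Self-Normalized Bound and Minimax Regret for Linear Bandits with Reward-Dependent Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-dimensional linear contextual bandits with $N$ arms and horizon $T$, in which the context distribution $P_t$ is chosen by an adversary that sees all past actions and rewards. We determine the minimax regret in terms of the coverability $\kappa=\mathbb E\int\max_t dP_t$, which equals one for i.i.d. contexts. For $N\le d$ and $T\ge d^5$ the regret is $\tilde\Theta(\sqrt{dT\min\{\kappa,\sqrt N\}})$, and we also obtain the rate for every larger $N$. In particular, a polynomial-time algorithm has $\tilde O(\sqrt{dT\log N})$ regret against adaptive adversaries with bounded density ratios or bounded total drift. The main tool is an estimator whose self-normalized error bound has no dimension factor under any adaptive design. It splits the regret into two additive terms, one that counts dimensions and one that counts new probability mass.

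## 1 INTRODUCTION

In a linear contextual bandit, each of $N$ arms comes with a context vector in $\mathbb R^d$, and its mean reward is an unknown linear function of that vector. The learner plays one arm per round and sees only that arm's reward. How the regret grows with $d$ depends on how the contexts are generated.

Algorithms built on confidence ellipsoids, such as `OFUL` (Abbasi-Yadkori et al., 2011), have $\tilde O(d\sqrt T)$ regret for arbitrary contexts. Throughout, a tilde hides powers of $\log T$. `SupLinUCB` and its variants (Auer, 2002; Chu et al., 2011; Li et al., 2019) improve this to $\tilde O(\sqrt{dT\log N})$. They do so by making the design of each regression independent of its noise, so their analysis requires the contexts to ignore past rewards.

Kim et al. (2023) asked whether stochastic contexts and a better estimator can replace this independence. They sought a new self-normalized bound that would make the dimension-dependent terms of the regret add instead of multiply. They also asked whether their i.i.d. assumption could be relaxed. Their estimator does not achieve this goal (Appendix B), but we show that another one does.

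The question matters most when independence is unavailable. Satisfied users return more often, and catalogs are revised after sales figures come in. In such cases the contexts are random, but their distribution responds to the rewards. Jin (2026) showed that unrestricted feedback raises the minimax regret to $\tilde\Theta(N^{1/4}\sqrt{dT})$ for $N\le d$. We know of no better guarantee even when the feedback can at most double the probability of any context. This leads to the following question:

*How strongly can the contexts react to the rewards before the $\sqrt{dT}$ rate is lost, and what is the rate afterwards?*

We answer it in terms of the coverability $\kappa$, the mass of the smallest measure that dominates all the context distributions actually used. This measure may itself be built in response to the rewards, and the learner never sees it.

Our contributions are the following.

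- We give a polynomial-time algorithm with regret $\tilde O(\sqrt{\kappa dT\log N}+d^3)$ (Theorem 5.1). It needs no eigenvalue condition.
- We introduce the *predetermined weights* (`PreW`) estimator. It estimates the mean reward of a given context to accuracy $O(\sqrt{\log(1/\delta)/n})$ from $O(n)$ informative blocks of data, however adaptively they were collected (Theorem 5.4).
- We prove a matching lower bound (Theorem 5.6). Together with the upper bounds of Jin (2026), this gives the minimax regret for every $\kappa$ and $N$, up to logarithmic factors, when $T\ge d^5$ (Corollary 5.7).

## 2 RELATED WORKS

For contexts fixed in advance, Li et al. (2019) determined the minimax regret up to iterated logarithms. For adaptive contexts, Foster and Rakhlin (2020) proved $\tilde O(\sqrt{NdT})$ regret. The closest work is Jin (2026), who found the worst-case adaptive rate using exponential-time algorithms. Our lower bound adapts his construction. Our upper bound uses a different method.

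Adversaries with bounded density ratios are studied in smoothed online learning (Haghtalab et al., 2021; Block et al., 2024). This model differs from the Gaussian perturbations of Kannan et al. (2018) and from the Markovian contexts of Buyukkalayci et al. (2026). We take the term coverability from Xie et al. (2023), who apply it to the state distributions of a fixed decision process.

Under adaptive designs, no estimator has dimension-free error relative to the usual Gram-matrix width (Lattimore, 2023). Our bound therefore uses a different normalization. The estimator has the debiased form of Zhang and Zhang (2014). Making the debiasing weights predictable is due to Deshpande et al. (2018); see also Khamaru et al. (2021). Our weight update is a follow-the-regularized-leader version of the constrained least-mean-squares filter of Frost (1972). What we add is to freeze the update over blocks and to prove that every informative block contributes a constant amount of precision.

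Three other ideas are borrowed. Nested candidate sets come from Auer (2002). Repeated exploration at several scales is used in non-stationary bandits (Chen et al., 2019). Following one hypothetical context set through time is the ghost-sample argument of Neu and Olkhovskaya (2020).

## 3 LINEAR CONTEXTUAL BANDIT PROBLEM

Let $N\ge2$, and let $\beta^*\in\mathbb R^d$ be fixed and unknown. Let $\mathcal F_{t-1}$ contain everything that happened before round $t$, including the private randomness of the environment. In round $t$, the environment picks an $\mathcal F_{t-1}$-measurable distribution $P_t$, which may depend on $\beta^*$, and draws $\mathcal X_t=(X_{1,t},\dots,X_{N,t})\sim P_t$.

The learner sees $\mathcal X_t$ but not $P_t$. It chooses $a_t\in[N]$ and observes
$$Y_t=z_t^\top\beta^*+\eta_t,\qquad z_t:=X_{a_t,t}.$$
We write $\texttt{regret}(t)=\max_iX_{i,t}^\top\beta^*-z_t^\top\beta^*$ and $R(T)=\sum_{t\le T}\texttt{regret}(t)$.

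## 4 PROPOSED METHODS

### 4.1 Predetermined Weights (`PreW`) Estimator

We start from a ridge estimator, which serves as the imputation estimator. Put
$$\gamma=3d\log(1+T),\qquad \Lambda_t=I+\frac1\gamma\sum_{\tau\le t}z_\tau z_\tau^\top,\qquad \check\beta_t=\frac1\gamma\Lambda_t^{-1}\sum_{\tau\le t}z_\tau Y_\tau .$$

To estimate $x^\top\beta^*$ for a target $x\neq0$, we correct $x^\top\check\beta_t$ by a weighted sum of residuals. The imputation error cancels if $\sum_\tau w_\tau z_\tau$ is a multiple of $x$. Least squares arranges this by choosing the weights after all the contexts are known, which lets the adversary correlate the weights with the noise. We fix each weight before its reward arrives and let later weights repair the imbalance.

Divide the rounds after a given round $t_0$ into *blocks* $(t_{k-1},t_k]$, whose endpoints are stopping times. Block $k$ *records* a subset $\Psi_k$ of its rounds. Whether round $\tau$ is recorded must be determined by $\mathcal F_{\tau-1}$, $\mathcal X_\tau$ and $a_\tau$. We also require
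$$V_k:=\sum_{\tau\in\Psi_k}z_\tau z_\tau^\top\preceq\Lambda_{t_{k-1}}.\tag{1}$$

Starting from $G_0=0$, define for $k\ge0$
$$A_k=\frac{1+x^\top\Lambda_{t_k}^{-1}G_k}{x^\top\Lambda_{t_k}^{-1}x},\qquad v_k=\Lambda_{t_k}^{-1}(A_kx-G_k),\qquad G_{k+1}=G_k+V_{k+1}v_k .\tag{2}$$
The vector $v_k$ minimizes $G_k^\top v+\frac12\|v\|^2_{\Lambda_{t_k}}$ subject to $x^\top v=1$. A round $\tau\in\Psi_{k+1}$ gets the weight $w_\tau=z_\tau^\top v_k$, and unrecorded rounds get weight zero. The `PreW` estimator after $k$ blocks is
$$\hat y_k(x)=x^\top\check\beta_{t_k}+\frac1{A_k}\sum_{t_0<\tau\le t_k}w_\tau\big(Y_\tau-z_\tau^\top\check\beta_{t_k}\big).\tag{3}$$

Fix an integer $n\ge1$. A *run* carries out this recursion until the first $k\ge1$ with $A_k\ge n$, and then outputs $\hat y_k(x)$. For $x=0$, a run lasts one block and outputs $0$.

A block whose recorded rounds have Gram matrix $V$ is *informative for $x$* if
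$$x^\top\Big(V+\frac1{4n}I\Big)^{-1}x\le1.\tag{4}$$
A block that becomes informative stays informative as it records more rounds.

### 4.2 `PreW Bandit` Algorithm

The algorithm takes $T$ and a number $\kappa\in[1,T]$ as input. Set
$$\iota=\log(2NT^3),\qquad \bar\epsilon=8\sqrt{\kappa\gamma\iota/T},\qquad L=\max\{0,\lfloor\log_2(1/\bar\epsilon)\rfloor\},$$
$$\epsilon_\ell=2^{-\ell},\qquad n_\ell=\lceil32\iota/\epsilon_\ell^2\rceil,\qquad W_\ell=\lceil\gamma\epsilon_\ell/\bar\epsilon\rceil .$$

Each *level* $\ell\in[L]$ has its own division of time into blocks and uses $n=n_\ell$. For every vector $x$, the blocks of level $\ell$ are grouped into consecutive runs for $x$. The first run starts in round 1, and each later run starts from $G_0=0$ as soon as the previous one ends.

Let $\hat y^\ell_t(x)$ be the output of the last run completed before round $t$, or $0$ if there is none. These runs are defined for every $x$. The algorithm computes them only for the current contexts, by replaying the stored history.

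> **Algorithm 1: `PreW Bandit`**
>
> Open an empty block at every level. For $t=1,\dots,T$:
>
> 1. Observe $\mathcal X_t$ and set $S^0=E^0=[N]$.
> 2. For $\ell=1,\dots,L$:
>    - If the open block of level $\ell$ is not informative for $X_{i,t}$ for some $i\in E^{\ell-1}$, set $h_t=\ell$ and $a_t=i$, and leave the loop.
>    - Otherwise let $\hat\Delta_i=\max_{j\in S^{\ell-1}}\hat y^\ell_t(X_{j,t})-\hat y^\ell_t(X_{i,t})$. Set $S^\ell=\{i\in S^{\ell-1}:\hat\Delta_i\le6\epsilon_\ell\}$ and $E^\ell=\{i\in S^{\ell-1}:\hat\Delta_i\le10\epsilon_\ell\}$.
> 3. If no arm has been chosen, set $h_t=L+1$ and take $a_t\in E^L$.
> 4. If $h_t\le L$, consider the open block of level $h_t$. Say it was opened after round $u$ and has Gram matrix $V$. If $V+z_tz_t^\top\preceq\Lambda_u$, the block records round $t$. Otherwise the block *overflows*.
> 5. Play $a_t$, observe $Y_t$, and update $\Lambda_t$ and $\check\beta_t$.
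> 6. At each level $\ell$, if the block has overflowed or has lasted $W_\ell$ rounds, close it and open a new one.

Ties are broken by the smallest index, and all blocks are closed after round $T$. Step 4 enforces (1). We call a round with $h_t=\ell\le L$ a *probe* at level $\ell$.

*Discussion of the algorithm.* Old data can be misleading about a context that the adversary designed after seeing those data. The learner cannot tell which contexts are of this kind, so it keeps renewing all its estimates. Short blocks renew them quickly but need more probes, and $W_\ell$ balances these two costs.

The two thresholds ensure that every arm that may enter $S^\ell$ stays eligible for probing in $E^\ell$ as the estimates fluctuate. Round $t$ takes $O(NLtd^3)$ arithmetic operations when $L\ge1$.

## 5 MAIN RESULTS

**Assumption 1 (Boundedness).** All contexts and $\beta^*$ lie in the Euclidean unit ball.

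**Assumption 2 (Sub-Gaussian noise).** For all $\alpha\in\mathbb R$, $\ \mathbb E[e^{\alpha\eta_t}\mid\mathcal F_{t-1},\mathcal X_t,a_t]\le e^{\alpha^2/2}$.

**Assumption 3 (Coverability).** There are finite measures $\nu_1,\dots,\nu_T$ on context sets, with $\nu_s$ being $\mathcal F_{s-1}$-measurable, such that
$$P_t\le\nu_1+\dots+\nu_t\ \text{ for all }t,\qquad \mathbb E\sum_{s\le T}|\nu_s|\le\kappa .$$
Here $|\nu|$ denotes total mass.

*Discussion of the assumptions.* The measure $\nu_s$ is the new probability mass that the adversary introduces in round $s$. Taking the increments of $\max_{s\le t}P_s$ shows that the smallest valid $\kappa$ is $\mathbb E\int\max_tdP_t$. The table gives valid values in several cases. In each case the adversary's choices may depend on all past rewards.

| Context process | $\kappa$ |
|---|---|
| I.i.d. | $1$ |
| Smoothed: $dP_t/dP\le C$ for an unknown distribution $P$ | $C$ |
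| At most $S$ changes of distribution, at unknown times | $1+S$ |
| Total variation drift $\sum_t\mathrm{TV}(P_t,P_{t+1})\le B$ | $1+B$ |
| Arbitrary mixtures of $M$ distributions, each designed when first used | $M$ |
| Unrestricted | $T$ |

For the drift case, take $\nu_1=P_1$ and $\nu_t=(P_t-P_{t-1})^+$.

### 5.1 Regret Bound of `PreW Bandit`

**Theorem 5.1.** Under Assumptions 1–3, `PreW Bandit` satisfies
$$\mathbb E R(T)\le(1440L+192)\sqrt{\kappa\gamma\iota T}+48\gamma^3+2\kappa+2 .$$
In particular,
$$\mathbb E R(T)=O\Big(\sqrt{\kappa dT\log(NT)}\,\log^{3/2}T+d^3\log^3T\Big).$$

*Discussion on the regret bound.* For $\kappa=1$ this is the known rate for i.i.d. contexts, obtained without any independence between design and noise. The gain is for contexts that react to rewards. For example, let $N\ge d$ be polynomial in $d$, let $T\ge d^5$, and let the adversary be smoothed with constant $C$. The best previous guarantee we know is $\tilde O(d^{3/4}\sqrt T)$, while Theorem 5.1 gives $\tilde O(\sqrt{dT})$.

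### 5.2 Regret Decomposition

Fix a context set $\mathcal X=(x_1,\dots,x_N)$ and rounds $s\le t$. Think of $s$ as the round in which the adversary introduced $\mathcal X$. Define the gaps and the near-optimal sets by
$$\Delta_i=\max_j(x_j-x_i)^\top\beta^*,\qquad \mathcal G(a)=\{i:\Delta_i\le a\}.$$
We use three terms.

- Level $\ell$ is *fresh* if, for every $i\in\mathcal G(8\epsilon_{\ell-1})$, some level-$\ell$ run for $x_i$ started in round $s$ or later and ended before round $t$.
- Level $\ell$ is *stale* if it is not fresh, yet at the start of round $t$ its open block is informative for every such $x_i$.
- A level-$\ell$ run for $x$ that ends in round $u$ is *faulty* if $\|\check\beta_u-\beta^*\|_{\Lambda_u}\le2$ and its output differs from $x^\top\beta^*$ by more than $\epsilon_\ell$.

Let $J_{s,t}(\mathcal X)$ indicate that some faulty run for some $x_i$ started in round $s$ or later and ended before round $t$. Define the $\mathcal F_{t-1}$-measurable function
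$$\xi_{s,t}(\mathcal X)=2J_{s,t}(\mathcal X)+\sum_{\ell=1}^L8\epsilon_{\ell-1}\,\mathbb I(\text{level }\ell\text{ is stale}).$$
Finally, let $\mathcal E$ be the event that $\|\check\beta_t-\beta^*\|_{\Lambda_t}\le2$ for all $t\le T$.

**Lemma 5.2 (Regret decomposition).** On $\mathcal E$, for every $t$,
$$\texttt{regret}(t)\le12\epsilon_{h_t-1}+\min_{s\le t}\xi_{s,t}(\mathcal X_t).$$

The first term is the cost of playing at level $h_t$. The second is the cost of trusting outdated or inaccurate estimates. The next lemma shows that any one context set incurs a bounded total of this second cost.

**Lemma 5.3.** For every $s$ and every $\mathcal F_{s-1}$-measurable $\mathcal X$,
$$\mathbb E\Big[\sum_{t\ge s}\xi_{s,t}(\mathcal X)\,\Big|\,\mathcal F_{s-1}\Big]\le2+128\sum_{\ell=1}^L\epsilon_\ell n_\ell W_\ell .$$

The lemma rests on the following theorem, which does not use Assumption 3.

**Theorem 5.4 (A self-normalized bound for the `PreW` estimator).** Suppose Assumptions 1–2 hold, and let the blocks be as in Section 4.1. Let $x\ne0$ be $\mathcal F_{t_0}$-measurable and let $\delta\in(0,1/2]$. Let $K$ be the first $k\ge1$ with $A_k\ge n$, with $K=\infty$ if there is none.

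(a) With probability at least $1-\delta$ given $\mathcal F_{t_0}$, if $K<\infty$ and $\|\check\beta_{t_K}-\beta^*\|_{\Lambda_{t_K}}\le2$, then
$$|\hat y_K(x)-x^\top\beta^*|\le\sqrt{\frac{32\log(2/\delta)}{n}} .$$

(b) On every sample path, at most $4n$ of the blocks $k\le K$ are informative for $x$.

If the design were fixed, $n$ informative blocks would give least squares an error of order $n^{-1/2}$. For an adaptive design, the confidence ellipsoid guarantees only order $\sqrt{d/n}$. Theorem 5.4 recovers the fixed-design rate. The blocks may have unrelated Gram matrices, and any number of uninformative blocks may lie between the informative ones.

It remains to count the probes.

**Lemma 5.5.** On every sample path, there are at most $2\gamma(T/W_\ell+\gamma^2)$ probes at level $\ell$.

Up to logarithmic factors and the lower-order term, level $\ell$ therefore costs
$$\frac{\epsilon_\ell\,dT}{W_\ell}+\frac{\kappa W_\ell\log N}{\epsilon_\ell}.$$
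The dimension appears only in the first term and the coverability only in the second. Our choice of $W_\ell$ makes both of order $\sqrt{\kappa dT\log N}$.

### 5.3 Matching Lower Bound

**Theorem 5.6.** There is a universal constant $c>0$ with the following property. Let $k,m\ge1$ be integers and put $D=\max\{2,k^2\}$. Suppose $D^m\le N$, $4mD\le d$ and $T\ge d^2$. Then for every algorithm there are a parameter $\beta^*$ and an environment with standard Gaussian noise, satisfying Assumptions 1–3 with $\kappa=k$, such that
$$\mathbb E R(T)\ge c\sqrt{kmdT}.$$
The environment changes its context distribution at most $k-1$ times.

Let $\mathfrak R(T,d,N,\kappa)$ be the minimax expected regret under Assumptions 1 and 3 with standard Gaussian noise.

**Corollary 5.7 (Minimax regret).** For $d\ge8$, $N\ge2$, $T\ge d^5$ and $1\le\kappa\le T$,
$$\mathfrak R(T,d,N,\kappa)=\tilde\Theta\Big(\sqrt{dT\cdot\min\big\{\kappa\log N,\ \sqrt{\min\{N,d\}\log N},\ d\big\}}\Big).$$
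For $N\le d$ this equals $\tilde\Theta\big(\sqrt{dT\min\{\kappa,\sqrt N\}}\big)$.

Thus `PreW Bandit` is near-optimal for all $\kappa$ up to the point where the problem becomes as hard as with an unrestricted adversary. By the last sentence of Theorem 5.6, the same rate holds for two smaller classes: at most $\kappa-1$ changes of distribution, and total variation drift at most $\kappa-1$.

## 6 CONCLUSION

The $\sqrt{dT}$ rate does not require contexts that are independent of the rewards. An adaptive adversary that uses $\kappa$ units of probability mass can multiply the regret by $\sqrt\kappa$, until the fully adaptive rate is reached, and up to logarithmic factors it can do no more. The estimator behind this result applies to any adaptively collected linear regression data.

## A MISSING PROOFS

### A.1 Technical lemmas

**Lemma A.1** (Abbasi-Yadkori et al., 2011, Theorem 2). Under Assumptions 1–2, with probability at least $1-\delta$, for all $t$,
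$$\|\check\beta_t-\beta^*\|_{\gamma\Lambda_t}\le\sqrt{\log\det\Lambda_t+2\log(1/\delta)}+\sqrt\gamma .$$

Since $\log\det\Lambda_T\le d\log(1+T)=\gamma/3$, taking $\delta=1/T$ gives $\mathbb P(\mathcal E)\ge1-1/T$.

**Lemma A.2** (Jin, 2026). Suppose Assumption 1 holds, the noise is standard Gaussian, and $2\le d\le T$. Against arbitrary adaptive context sets, there are algorithms with expected regret at most
$$C\,[N\log(2NT+1)]^{1/4}\sqrt{dT\log(1+T/d)}\quad\text{if }N\le d,$$
$$C\log(2dT)\sqrt{dT}\,\min\{\sqrt d,(d\log N)^{1/4}\}\quad\text{if }N\ge d,$$
where $C$ is a universal constant.

Lemma A.2 is used only in Corollary 5.7.

### A.2 Proof of Theorem 5.1

[Step 1. Decomposition] The regret of one round is at most 2. Lemmas 5.2 and A.1 therefore give
$$\mathbb E R(T)\le2+\mathbb E\sum_t12\epsilon_{h_t-1}+\mathbb E\sum_t\min_{s\le t}\xi_{s,t}(\mathcal X_t).$$

[Step 2. The first sum] Since $\epsilon_L\le2\bar\epsilon$, the rounds with $h_t=L+1$ contribute at most $24T\bar\epsilon$. By Lemma 5.5, the probes at level $\ell$ contribute at most
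$$24\epsilon_\ell\cdot2\gamma\,(T/W_\ell+\gamma^2)\le48T\bar\epsilon+48\epsilon_\ell\gamma^3 .$$
So the first sum is at most $(48L+24)T\bar\epsilon+48\gamma^3$.

[Step 3. The second sum] The functions $\xi_{s,t}$ are nonnegative and $\mathcal F_{t-1}$-measurable. By Assumption 3,
$$\mathbb E\Big[\min_{s\le t}\xi_{s,t}(\mathcal X_t)\,\Big|\,\mathcal F_{t-1}\Big]=\int\min_{s\le t}\xi_{s,t}\,dP_t\le\sum_{s\le t}\int\xi_{s,t}\,d\nu_s .$$
Represent the random measure as $\nu_s=|\nu_s|\int_0^1\delta_{\mathcal X(u)}\,du$, where each $\mathcal X(u)$ is $\mathcal F_{s-1}$-measurable. Sum over $t$ and apply Lemma 5.3 to each $\mathcal X(u)$. This bounds the second sum by
$$\sum_s\mathbb E\int\sum_{t\ge s}\xi_{s,t}\,d\nu_s\le\kappa\Big(2+128\sum_\ell\epsilon_\ell n_\ell W_\ell\Big).$$

For $\ell\in[L]$ we have $n_\ell\le33\iota/\epsilon_\ell^2$ and $W_\ell\le2\gamma\epsilon_\ell/\bar\epsilon$. Also $\kappa\gamma\iota=T\bar\epsilon^2/64$. The last display is therefore at most $2\kappa+132LT\bar\epsilon$.

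[Step 4. Collecting the bounds] We obtain
$$\mathbb E R(T)\le(180L+24)T\bar\epsilon+48\gamma^3+2\kappa+2,$$
which is the first claim. The second follows from $L\le\log_2T$ and $\kappa\le T$. ∎

### A.3 Proof of Lemma 5.2

Fix $s\le t$ and take $\mathcal X=\mathcal X_t$. If $J_{s,t}=1$, the bound for this $s$ is trivial. So assume $J_{s,t}=0$.

We claim that if $\ell<h_t$ and the levels $1,\dots,\ell$ are fresh, then
$$\mathcal G(4\epsilon_\ell)\subseteq S^\ell\subseteq\mathcal G(8\epsilon_\ell)\subseteq E^\ell\subseteq\mathcal G(12\epsilon_\ell).\tag{5}$$
For $\ell=0$ all five sets equal $[N]$, because every gap is at most 2.

Suppose (5) holds for $\ell-1$, and let $i\in S^{\ell-1}\subseteq\mathcal G(8\epsilon_{\ell-1})$. By freshness, the last completed level-$\ell$ run for $x_i$ started in round $s$ or later. That run is not faulty and $\mathcal E$ holds, so
$$|\hat y_t^\ell(x_i)-x_i^\top\beta^*|\le\epsilon_\ell .$$
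The set $S^{\ell-1}$ contains $\mathcal G(4\epsilon_{\ell-1})=\mathcal G(8\epsilon_\ell)$, and in particular it contains an optimal arm. Hence $|\hat\Delta_i-\Delta_i|\le2\epsilon_\ell$ on $S^{\ell-1}$. The thresholds $6\epsilon_\ell$ and $10\epsilon_\ell$ now give (5).

The arm played always lies in $E^{h_t-1}$. If all levels below $h_t$ are fresh, (5) bounds its gap by $12\epsilon_{h_t-1}$.

Otherwise, let $\ell<h_t$ be the first level that is not fresh. The algorithm passed this level, so its open block is informative for every arm in $E^{\ell-1}\supseteq\mathcal G(8\epsilon_{\ell-1})$. Thus level $\ell$ is stale. Moreover,
$$a_t\in E^{h_t-1}\subseteq S^{\ell-1}\subseteq\mathcal G(8\epsilon_{\ell-1}).$$
The regret is therefore at most $8\epsilon_{\ell-1}\le\xi_{s,t}(\mathcal X_t)$. ∎

### A.4 Proof of Lemma 5.3

[Step 1. Stale rounds] Fix $\ell$, and suppose $t^*$ is the last round in which level $\ell$ is stale. Then there is an arm $i\in\mathcal G(8\epsilon_{\ell-1})$ for which no run started in round $s$ or later has ended before round $t^*$. Hence the rounds $s,\dots,t^*$ meet at most two runs for $x_i$.

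Every stale round lies in a block that is informative for $x_i$. By Theorem 5.4(b), the two runs contain at most $8n_\ell$ such blocks. This count is trivial if $x_i=0$. So there are at most $8n_\ell W_\ell$ stale rounds, and they contribute at most $128\epsilon_\ell n_\ell W_\ell$.

[Step 2. Faulty runs] Fix an arm $i$, a level $\ell$ and a round $u\ge s$. The event that a level-$\ell$ run for $x_i$ starts in round $u$ belongs to $\mathcal F_{u-1}$. Apply Theorem 5.4(a) with $t_0=u-1$ and $\delta=1/(NT^3)$. It shows that this run is faulty with conditional probability at most $\delta$.

There are at most $NLT$ triples $(i,\ell,u)$. The terms $2J_{s,t}$ therefore contribute at most $2T\cdot NLT\delta\le2$ in conditional expectation. ∎

### A.5 Proof of Theorem 5.4

Write $\|\cdot\|_{(k)}$ for the norm given by $\Lambda_{t_k}$, and put
$$M_k=\sum_{t_0<\tau\le t_k}w_\tau\eta_\tau,\qquad B_k=\sum_{t_0<\tau\le t_k}w_\tau^2=\sum_{j=1}^k\|v_{j-1}\|_{V_j}^2 .$$
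By (2),
$$x^\top v_k=1,\qquad G_k+\Lambda_{t_k}v_k=A_kx,\qquad G_k=\sum_{t_0<\tau\le t_k}w_\tau z_\tau .\tag{6}$$

[Step 1. A deterministic inequality] We show that
$$\|v_0\|_{(0)}^2+B_k+\|v_k\|_{(k)}^2\le2A_k .\tag{7}$$
In particular, $A_k>0$.

Let $F_k=G_k^\top v_k+\frac12\|v_k\|_{(k)}^2$. By (6), $F_k=A_k-\frac12\|v_k\|_{(k)}^2$.

Put $u=v_{k+1}-v_k$ and $V=V_{k+1}$. Since $x^\top u=0$, (6) gives $(G_k+\Lambda_{t_k}v_k)^\top u=0$. Using $\Lambda_{t_{k+1}}\succeq\Lambda_{t_k}\succeq V$, we get
$$\begin{aligned}
F_{k+1}&\ge G_k^\top v_{k+1}+\tfrac12\|v_{k+1}\|_{(k)}^2+v_k^\top Vv_{k+1}\\
&=F_k+\tfrac12\|u\|_{(k)}^2+\|v_k\|_V^2+v_k^\top Vu\\
&\ge F_k+\tfrac12\|v_k\|_V^2+\tfrac12\|v_k+u\|_V^2 .
\end{aligned}$$
Drop the last term and sum over the blocks. Since $F_0=\frac12\|v_0\|^2_{(0)}$, this proves (7).

[Step 2. Error decomposition] By (3) and (6),
$$\hat y_k(x)-x^\top\beta^*=\frac{M_k}{A_k}+\frac{v_k^\top\Lambda_{t_k}(\check\beta_{t_k}-\beta^*)}{A_k}.$$
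Let $\epsilon=\sqrt{32\log(2/\delta)/n}$. Under the conditions in (a), Cauchy–Schwarz and (7) bound the absolute value of the second term at $k=K$ by
$$\frac{2\sqrt{2A_K}}{A_K}\le\sqrt{\frac8n}\le\frac\epsilon2 .$$

[Step 3. The noise term] Each weight $w_\tau$ is determined by $\mathcal F_{\tau-1}$, $\mathcal X_\tau$ and $a_\tau$. So for $\alpha=\pm\epsilon/4$, the process
$$\exp\Big(\alpha\sum_{t_0<\tau\le t}w_\tau\eta_\tau-\frac{\alpha^2}2\sum_{t_0<\tau\le t}w_\tau^2\Big)$$
is a nonnegative supermartingale that starts at one. By Ville's inequality, with conditional probability at least $1-\delta$,
$$|M_k|\le\frac\epsilon8B_k+\frac4\epsilon\log\frac2\delta=\frac\epsilon8(B_k+n)\qquad\text{for all }k.$$
We have $B_K\le2A_K$ and $n\le A_K$. Hence $|M_K|/A_K\le\epsilon/2$, which proves (a).

[Step 4. The length of a run] Let $1\le k<K$, so that $A_1,\dots,A_k<n$. By (7) and $\Lambda_t\succeq I$, we have $B_k<2n$ and $\|v_j\|_2^2<2n$ for $0\le j\le k$.

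If block $j\le k$ is informative for $x$, then (4) and Cauchy–Schwarz give
$$1=(x^\top v_{j-1})^2\le\|v_{j-1}\|_{V_j}^2+\frac{\|v_{j-1}\|_2^2}{4n}\le\|v_{j-1}\|_{V_j}^2+\frac12 .$$
Each informative block thus adds at least $1/2$ to $B_k$. So fewer than $4n$ of the first $k$ blocks are informative. Allowing one more for block $K$ proves (b). ∎

### A.6 Proof of Lemma 5.5

[Step 1. Probes per block] Since $\gamma>2$, we have $n_\ell\le33T/(64\kappa\gamma)\le T/3$.

The context of a probe violates (4). Recording it therefore more than doubles $\det(V+I/(4n_\ell))$. Since $V\preceq TI$, the number of probes recorded by one block is at most
$$d\log_2(1+4n_\ell T)\le3d\log_2(1+T)=\gamma/\log2 .$$
At most one further probe causes an overflow. So each block contains at most $2\gamma$ probes of its level.

[Step 2. The number of blocks] Suppose a block opened after round $u$ overflows in round $t$. Then
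$$\Lambda_t\succeq\Lambda_u+(V+z_tz_t^\top)/\gamma\qquad\text{and}\qquad V+z_tz_t^\top\not\preceq\Lambda_u .$$
Hence $\det\Lambda_t\ge(1+1/\gamma)\det\Lambda_u$.

We have $\log\det\Lambda_T\le\gamma/3$ and $\log(1+1/\gamma)\ge1/(2\gamma)$. So at most $2\gamma^2/3$ blocks overflow. Every other block, except possibly the last, has length $W_\ell$. There are therefore at most $T/W_\ell+\gamma^2$ blocks. ∎

### A.7 Proof of Theorem 5.6

Following Jin (2026), we repeatedly hide a good arm along the learner's current estimation error, and we take products of such problems. To keep the coverability small, we place many problems under one distribution. We use random orthonormal frames so that each problem is exactly a $D$-armed bandit.

Fix a universal $k_0\ge2$ such that, for all $k\ge k_0$,
$$\tfrac15\sqrt{k/8}-2\sqrt{\log k}\ge\sqrt k/20 .$$
If $k\ge k_0$, put $\rho^2=1/(8k)$. If $k<k_0$, it suffices to prove the theorem for $k=1$ and $D=2$, and we then put $\rho=1$. In both cases,
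$$\rho^2D\le2k,\qquad \tfrac15\rho\sqrt D-\sqrt{2(1-\rho^2)\log D}\ge\sqrt k/20 .\tag{8}$$

Let $g=\lfloor d/(4mD)\rfloor$, so that $d/8\le gmD\le d/4$. Draw $\beta\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=d/(32T)$. We use $k$ stages of $T_0=\lfloor T/k\rfloor$ rounds each. The last distribution is kept for any remaining rounds.

[Step 1. One stage] Let $\mathcal H$ be the history before the stage, augmented by the variables $y_q,j_q,O_q$ (defined below) of all earlier stages. We maintain the invariant
$$\beta\mid\mathcal H\sim\mathcal N(\mu,\Gamma),\qquad \operatorname{tr}\Gamma^{-1}\le2d/\sigma^2 .\tag{9}$$

The eigenvectors of $\Gamma^{-1}$ with eigenvalue at most $4/\sigma^2$ span a space of dimension at least $d/2$. Choose $gmD$ orthonormal vectors in this space that are orthogonal to $\Gamma^{-1/2}\mu$. Arrange them as the columns of matrices $U_1,\dots,U_{gm}\in\mathbb R^{d\times D}$. Given $\mathcal H$, the vectors $\zeta_q=U_q^\top\Gamma^{-1/2}\beta$ are independent standard Gaussians.

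Independently for each group $q$, the environment draws:

- a vector $y_q=\rho\zeta_q+\sqrt{1-\rho^2}\,\omega_q$, where $\omega_q$ is a new standard Gaussian vector;
- a uniform index $j_q\in[D]$;
- an orthogonal matrix $O_q$, uniform among those whose $j_q$-th column is $y_q/\|y_q\|_2$.

Partition the groups into $g$ sets of size $m$. For each such set $Q$, form the context set
$$\Big\{\frac{\sigma}{2\sqrt m}\,\Gamma^{-1/2}\sum_{q\in Q}U_qO_qe_{i_q}\ :\ (i_q)_{q\in Q}\in[D]^m\Big\}.$$
List it in lexicographic order and pad it with duplicates to size $N$. All these contexts have norm at most one.

Throughout the stage, $P_t$ is uniform on these $g$ context sets. The construction defines an environment for every fixed $\beta$, with $O_q$ arbitrary if $y_q=0$. It satisfies Assumption 3 with $\kappa=k$.

[Step 2. The invariant] This step is needed only when $k\ge k_0$. Given the $y_q$, the variables $(j_q,O_q)$ carry no further information about $\beta$. The $y_q$ and the rewards are linear Gaussian observations of $\beta$, so the posterior stays Gaussian.

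In one stage, the $y_q$ add the precision matrix
$$\frac{\rho^2}{1-\rho^2}\sum_q\Gamma^{-1/2}U_qU_q^\top\Gamma^{-1/2}.$$
Its trace is at most $2\rho^2\cdot\frac d4\cdot\frac4{\sigma^2}=\frac d{4k\sigma^2}$. Each reward adds at most one to the trace. The total trace therefore never exceeds
$$\frac d{\sigma^2}+\frac d{4\sigma^2}+T\le\frac{2d}{\sigma^2},$$
which proves (9).

[Step 3. The hidden arms] Write $\zeta_q=\rho y_q+\sqrt{1-\rho^2}\,\omega_q'$, where $\omega'_q$ is a standard Gaussian vector independent of $y_q$. Put $r_q=\|y_q\|_2$ and $b_q=O_q^\top\omega_q'$. The arm $(i_q)_{q\in Q}$ then has mean reward
$$\frac{\sigma}{2\sqrt m}\sum_{q\in Q}\Big(\rho r_q\,\mathbb I(i_q=j_q)+\sqrt{1-\rho^2}\;b_{q,i_q}\Big).\tag{10}$$
By rotation invariance, $O_q$ is Haar distributed given $(\mathcal H,j_q,r_q)$. Hence, given $\mathcal H$, all the variables $O_q,j_q,r_q,b_q$ are independent, and each $b_q$ is standard Gaussian.

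Condition on the learner's random seed, and fix a group $q$ and a round $t$ of the stage. Let $I_q$ be the index that the learner would choose for group $q$ if it were shown the context set containing $q$ in round $t$.

Condition further on $\mathcal H$, on all $O_{q'},r_{q'},b_{q'}$, and on $j_{q'}$ for $q'\ne q$. Let $\mathbb P_j$ be the law of the observations in the stage when $j_q=j$. Let $\mathbb P_0$ be their law when the indicator term of group $q$ is deleted from (10).

Group $q$ is offered in $T_0/g$ rounds on average. The chain rule for relative entropy gives
$$\frac1D\sum_{j=1}^D\mathrm{KL}(\mathbb P_0,\mathbb P_j)=\frac{\sigma^2\rho^2r_q^2\,T_0}{8gmD}\le\frac{\rho^2r_q^2}{32k}.$$
By Pinsker's and Jensen's inequalities,
$$\frac1D\sum_{j=1}^D\mathbb P_j(I_q=j)\le\frac1D+\frac{\rho r_q}{8\sqrt k}.\tag{11}$$

[Step 4. Bayesian regret] Compare the learner's arm with the arm $(j_q)_{q\in Q}$. We use
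$$\mathbb Er_q\ge\sqrt{2D/\pi},\qquad \mathbb Er_q^2=D,\qquad \mathbb Eb_{q,j_q}=0,\qquad \mathbb E\max_ib_{q,i}\le\sqrt{2\log D}.$$
Together with (10) and (11), these give
$$\mathbb E\,\texttt{regret}(t)\ge\frac{\sigma\sqrt m}2\Big(\frac\rho2\sqrt{\frac{2D}\pi}-\frac{\rho^2D}{8\sqrt k}-\sqrt{2(1-\rho^2)\log D}\Big)\ge\frac{\sigma\sqrt{mk}}{40}.$$
The last inequality uses (8) and $1/\sqrt{2\pi}-\sqrt2/8\ge1/5$. Since $kT_0\ge T/2$, the Bayesian regret is at least $T\sigma\sqrt{mk}/80$.

[Step 5. Restriction to the unit ball] We have $\sigma^{-2}\ge32d$, $d\ge8$ and $\mathbb E\exp(\|\beta\|_2^2/(4\sigma^2))=2^{d/2}$. By Cauchy–Schwarz and Markov's inequality, parameters outside the unit ball contribute at most
$$2T\,\mathbb E\big[\|\beta\|_2\,\mathbb I(\|\beta\|_2>1)\big]\le2T\sigma\sqrt{d\,2^{d/2}e^{-8d}}\le T\sigma/500 .$$
So some $\beta^*$ in the unit ball has expected regret at least
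$$T\sigma\sqrt{mk}/100\ge\sqrt{kmdT}/600 .\qquad∎$$

### A.8 Proof of Corollary 5.7

For the upper bound, use the better of Theorem 5.1 and Lemma A.2. The additive term in Theorem 5.1 is absorbed because $d^3\le\sqrt{dT}$.

For the lower bound, let $\Phi$ be the minimum in the statement, and put $\lambda=\min\{d,\log N\}$. Then
$$\Phi\le\min\big\{\kappa\lambda,\ \sqrt{\min\{N,d\}\lambda}\big\}.$$
Choose
$$m=\min\Big\{\Big\lfloor\frac d8\Big\rfloor,\ \max\Big\{1,\Big\lfloor\frac{\log N}{\log d}\Big\rfloor\Big\}\Big\},\qquad k=\Big\lfloor\min\Big\{\kappa,\ \sqrt N,\ \sqrt{\frac d{4m}}\Big\}\Big\rfloor .$$

With these choices, $k\ge1$ and $4mD\le d$. If $m=1$, then $D\le N$. If $m\ge2$, then $D^m\le d^m\le N$. So Theorem 5.6 applies.

Finally, $m\ge\lambda/(16\log d)$, and therefore
$$km\ge\tfrac14\min\big\{\kappa m,\ \sqrt{\min\{N,d\}\,m}\big\}\ge\frac{\Phi}{64\log d}.\qquad∎$$

## B A COUNTEREXAMPLE FOR `HyRan Bandit`

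We use no result of Kim et al. (2023), because their regret bound does not hold as stated. In their notation, the proof of their Theorem 5.4 treats $1-\mathbb I(h_\tau=i)/\pi_{i,\tau}$ as centered given $\Psi_t$. However, $\tau\in\Psi_t$ forces $h_\tau=a_\tau$.

For a concrete instance, take $p\ge1/2$, the fixed contexts $e_1,e_2\in\mathbb R^2$, no noise, and $\beta^*=(1/4,1/2)$. All their assumptions hold. The first round is a tie. Label the arms so that arm 1 is played in that round with probability at least $1/2$.

While only arm 1 is played, all the matrices are diagonal and every pseudo-reward of arm 2 is zero. The estimate for arm 2 therefore stays at zero. In each round, the first coordinate of their vector $Z_t$ changes by
$$\frac14\qquad\text{or}\qquad\frac1{4p}-\Big(\frac1p-1\Big)b,$$
where $b$ is the first coordinate of the imputation estimate.

For the imputation rule in their Algorithm 1, we have $0\le b\le Z_{t-1,1}$. For the rule in their appendix, we have $b\le1/4$. In both cases $Z_{t,1}$ remains positive. So arm 1 is played forever, and the regret is $T/4$ with probability at least $1/2$.

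## C LIMITATIONS

1. The algorithm takes $\kappa$ as an input. If it is run with a value $\kappa'<\kappa$, the same proof gives the leading term with $\kappa/\sqrt{\kappa'}$ in place of $\sqrt\kappa$.

2. The lower bound builds its dominating measure adaptively. For a smoothed adversary with a fixed base distribution, Theorem 5.1 is near-optimal when the density ratio is polylogarithmic. We do not know the optimal dependence on larger ratios in that subclass.

3. A context sequence fixed in advance can have large coverability. In that case `SupLinUCB` has the better guarantee.

4. The condition $T\ge d^5$ comes from the additive term in Theorem 5.1. The constants are not optimized, and we report no experiments.
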